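# Model Predictive Control with Infeasible References and Flexible Timing: Lower Bounds for Every Finite Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Model Predictive Control (MPC) is given a reference that violates the system dynamics, the natural target is the optimal feasible trajectory. Batkovic, Ali, Falcone and Zanon established Input-to-State Stability (ISS) about this trajectory for linear systems. They also stated that their results carry over to flexible tracking, where the controller chooses the timing of the reference. We show that ISS about the optimal trajectory does not carry over, and that no deterministic controller with finite preview can restore it. Take any stabilizable linear time-invariant system with nonzero input matrix and positive-definite quadratic costs. Over smooth references that violate the dynamics by at most a small $\varepsilon$, the worst-case error grows at least like $\varepsilon^2k$ with the time $k$. For a planar servo that follows a straight line with a lateral defect, under an amplitude bound and a curvature bound, we determine the best possible growth rate. It is $(1+o(1))\,\pi\varepsilon/(2\log(1/\varepsilon))$ per step.

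## I. Introduction

References used in MPC are often chosen for their simplicity and satisfy the system dynamics only approximately. Stability must then be measured against the best trajectory that the system can follow. Such guarantees are known for set points [3], for periodic references [4] and, under dissipativity and turnpike assumptions, for time-varying problems [5]. For linear systems, Batkovic et al. [1] obtain ISS about the optimal feasible reference when the terminal conditions are built from the infeasible one. They add that longer horizons reduce the error.

The reference in [1] runs on a fixed clock. At the end of [1, Sec. II] it is stated, without proof, that the results also hold for Model Predictive Flexible trajectory Tracking Control (MPFTC) [2], where the controller may slow down or speed up the reference at a quadratic cost. This paper examines how far the guarantee can be extended in that direction.

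We make two contributions. First, for every stabilizable time-invariant system with nonzero input matrix, we prove that the extension fails for all deterministic controllers with finite preview. An infeasible stretch of the reference makes it worthwhile to delay arriving there, and the best slowdown does not decrease with the distance to that stretch. Second, for a planar servo and a class of lateral defects, we find the smallest achievable drift as $\varepsilon\to0$, including its constant. A resonance with the sampling period makes it much larger than $\varepsilon^2$.

With a fixed clock and no constraints, the influence of the distant reference decays exponentially for controllable systems [6], and the regret lower bound of [7] also decays exponentially with the preview. Economic MPC can fail for all horizons at a periodic optimum, but a multi-step scheme repairs this [8]. A drifting coordinate can weaken the turnpike property to a polynomial estimate [9]. In contrast, our bounds do not decay with the preview and do not depend on the scheme.

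We use several classical ideas. Cost rotation comes from economic MPC [10]. The servo reduces to a Frenkel–Kontorova chain, where the inverse-logarithmic density of dislocations goes back to Frank and van der Merwe [11]. We estimate their cost by completing a square, as in [12]. Exchanging two minimizers at a crossing and smoothing the corner is standard in Aubry–Mather theory [13], [14]. All estimates that we need are proved below.

Section II states the problem, and Section III proves the loss of ISS. Section IV determines the optimal drift rate. Section V evaluates the construction for the robot of [1], and Section VI concludes.

## II. Preliminaries

Measuring time in samples, the system and the reference clock of [2] are
$$x_{k+1}=Ax_k+Bu_k,\qquad \tau_{k+1}=\tau_k+1+v_k, \tag{1}$$
where $v_k$ is an auxiliary input. A reference is a continuous function $r=(r^x,r^u)$ on $\mathbb R$. Its *defect* is
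$$\sup_\tau|r^x(\tau+1)-Ar^x(\tau)-Br^u(\tau)|.$$
We write $e_k=x_k-r^x(\tau_k)$, $\mu_k=u_k-r^u(\tau_k)$ and $z_k=(e_k,\mu_k,v_k)$. The cost over $M$ steps is
$$J_M=\sum_{n=0}^{M-1}\|z_n\|^2+e_M^\top Pe_M,\qquad \|z\|^2:=\begin{bmatrix}e\\ \mu\end{bmatrix}^{\!\top}W\begin{bmatrix}e\\ \mu\end{bmatrix}+wv^2. \tag{2}$$
The inner product of $\|\cdot\|$ is denoted by $\langle\cdot,\cdot\rangle$. Constraints are discussed in Remark 1.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $B\ne0$, $W\succ0$, $P\succ0$ and $w>0$.

The *practical MPC* minimizes $J_N$ from the current state, possibly under a terminal constraint built from $r(\tau_N)$, and applies the first input. Closed loops always start at $\tau_0=0$, $x_0=r^x(0)$.

**Definition 1.** An *optimal feasible reference* $y^{\rm r}=(x^{\rm r},u^{\rm r},\tau^{\rm r},v^{\rm r})$ is a pointwise limit of minimizers of $J_M$ from this initial state, along some sequence $M\to\infty$.

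This is the definition of [1], except that we allow subsequences. Our bounds hold for all such limits.

**Definition 2.** A *controller* assigns an input sequence $(u_k,v_k)_{k\ge0}$ to each reference in a given class. It has *finite preview* if, for each $r$ and $k$, there is an $H$ such that all references equal to $r$ on $(-\infty,H]$ receive the same first $k$ inputs.

Arbitrary memory and arbitrarily fast growth of the preview are allowed. The practical MPC has finite preview whenever its problems are solvable and ties are broken by a fixed rule. Indeed, the cost of one feasible plan bounds $w\sum v_n^2$, and hence how far any better plan can advance the clock.

The closed loop and $y^{\rm r}$ start from the same state. Therefore, ISS about $y^{\rm r}$ would give a function $\gamma\in\mathcal K$, independent of the reference, such that
$$\sup_k|x_k-x^{\rm r}_k|\le\gamma(\delta),\qquad \delta:=\sup_k\|z^{\rm r}_k\|. \tag{3}$$
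Here $\delta$ is the ISS input of [1], the mismatch between $r$ and $y^{\rm r}$, read on the clock of $y^{\rm r}$. Read on the closed-loop clock, it would contain the error that is to be bounded. Our results also rule out (3) with the defect in place of $\delta$.

## III. Optimal Feasible Reference

In this section, $c,C>0$ depend only on the data in Assumption 1 and may change from line to line.

### A. Dependence on the Remote Future

By stabilizability, $[A-I,\ B]$ has full row rank. Its kernel has the dimension of the input space, which exceeds $\dim\ker B$. Hence there are $\xi_1\neq0$ and $\xi_0,\nu_0,\nu_1$ with
$$(A-I)\xi_1+B\nu_1=0,\qquad (A-I)\xi_0+B\nu_0=\xi_1 .$$
The *ramp* $\bar r(\tau)=(\xi_0+\tau\xi_1,\ \nu_0+\tau\nu_1)$ then has zero defect, and its only optimal feasible reference has $z\equiv0$.

Fix $b$ with $|Bb|=1$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $L>0$, let
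$$r_L(\tau)=\bar r(\tau)+\big(0,\ \varepsilon\chi(\tau-L)b\big).$$
This reference has defect $\varepsilon$, and its error dynamics are
$$e_{k+1}-e_k=Dz_k+\varepsilon\chi(\tau_k-L)Bb,\qquad Dz:=(A-I)e+B\mu-\xi_1v. \tag{4}$$

Define the steady states
$$\zeta=\arg\min\{\|z\|^2: Dz=0,\ v=1\},\qquad z^+=\arg\min\{\|z\|^2: Dz=-\varepsilon Bb\},$$
and set
$$\bar w=\|\zeta\|^2,\qquad E=\|z^+\|^2,\qquad s=1-\sqrt{1-E/\bar w}. \tag{5}$$
Since $z^+$ is nonzero and linear in $\varepsilon$, both $E$ and $s$ are of exact order $\varepsilon^2$. Finally, let $z^\star(\tau)=-s\zeta$ for $\tau\le L$, and $z^\star(\tau)=z^+$ for $\tau>L$.

**Lemma 1.** *Let Assumption 1 hold, let $\varepsilon$ be small enough, and let $M>2L$. For the reference $r_L$, every trajectory from the initial state satisfies*
$$J_M-\min J_M\ \ge\ \tfrac12\sum_{n<M}\|z_n-z^\star(\tau_n)\|^2-C\varepsilon^2. \tag{6}$$

*Proof.* The optimality conditions of the two steady states give vectors $\lambda_-$ and $\lambda_+=O(\varepsilon)$ such that, for all $z$,
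$$\langle\zeta,z\rangle=\bar wv-\lambda_-^\top Dz,\qquad 2\langle z^+,z\rangle=-\lambda_+^\top Dz .$$
We rotate the cost with the storage
$$S_n=\begin{cases}2s\bar w(\tau_n-L)-2s\lambda_-^\top e_n,&\tau_n\le L,\\ \lambda_+^\top e_n,&\tau_n>L,\end{cases}$$
and define the residual $\theta_n$ by
$$\|z_n\|^2-E+S_{n+1}-S_n=\|z_n-z^\star(\tau_n)\|^2+\theta_n. \tag{7}$$

Call step $n$ a *transition* if the interval between $\tau_n$ and $\tau_{n+1}$ meets $[L,L+1]$. At all other steps $\theta_n=0$. This follows by expanding the square and using (4) and $(2s-s^2)\bar w=E$.

At a transition, both clock values are within $2+|v_n|$ of $L$, and $|e_{n+1}|\le C(\|z_n\|+\varepsilon)$. Hence
$$|\theta_n|\le C\varepsilon(\|z_n\|+\varepsilon)\le\tfrac14\|z_n-z^\star(\tau_n)\|^2+C\varepsilon^2 .$$
Let $m$ be the number of steps with $v_n<-1/2$. A run of steps with $v_n\ge-1/2$ contains at most four transitions, so there are at most $5m+4$ in total. For small $\varepsilon$, each of the $m$ steps contributes at least $w/16$ to the sum $\Sigma$ in (6). It follows that $\sum|\theta_n|\le\Sigma/2+C\varepsilon^2$.

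The clock term of $S_M$ is nonpositive, so $e_M^\top Pe_M-S_M\ge-C\varepsilon^2$. Summing (7) now gives
$$J_M\ge ME+S_0+\Sigma/2-C\varepsilon^2 .$$

For a matching upper bound, choose $K$ with $A+BK$ Schur stable. Apply $v=v^\star(\tau)$ and $\mu=\mu^\star(\tau)+K(e-e^\star(\tau))$, where $z^\star=(e^\star,\mu^\star,v^\star)$. The clock advances by at least $3/4$ per step, so $\tau_M>L$. The deviation $e-e^\star(\tau)$ starts at $O(\varepsilon)$ and obeys the stable dynamics $A+BK$, apart from perturbations of size $O(\varepsilon)$ at no more than four transitions. Thus $\Sigma\le C\varepsilon^2$ and $|e_M|\le C\varepsilon$. Summing (7) gives $\min J_M\le ME+S_0+C\varepsilon^2$, which proves (6). ∎

**Corollary 1.** *Under the assumptions of Lemma 1, optimal feasible references of $r_L$ exist. Each of them satisfies $\delta\le C\varepsilon$ and*
$$|\tau^{\rm r}_k-(1-s)k|\le C\varepsilon\sqrt k\qquad\text{for }k\le L/2. \tag{8}$$

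*Proof.* By (6), minimizers have $\Sigma\le C\varepsilon^2$, and hence $\|z_n\|\le C\varepsilon$ for all $n$. In particular, limit points exist, and $\tau_n\le L$ for $n\le L/2$. Therefore $w\sum_{n<k}(v_n+s)^2\le C\varepsilon^2$, and (8) follows from the Cauchy–Schwarz inequality. These bounds pass to the limit. ∎

The slowdown $s$ does not depend on $L$. Each step by which the arrival at $L$ is postponed saves the cost $E$, however far away $L$ is.

### B. Practical MPC and ISS

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon>0$ be small enough. Fix a controller with finite preview and a time $k\ge1$. For all large $L$, each of the following holds for at least one of the references $\bar r$ and $r_L$.*

*i) Every optimal feasible reference satisfies $\delta\le C\varepsilon$ and*
$$|x_k-x^{\rm r}_k|\ge c\varepsilon^2k-C\varepsilon\sqrt k .$$

*ii) For all $M>2L$, the closed-loop cost satisfies $J_M-\min J_M\ge c\varepsilon^4k-C\varepsilon^2$.*

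*In particular, no controller with finite preview satisfies (3), even on smooth references of arbitrarily small defect.*

*Proof.* Run the controller on $\bar r$. Take $L\ge2k$ larger than $\tau_0,\dots,\tau_k$ and larger than the number $H$ of Definition 2. Then $x_k$ and $z_0,\dots,z_{k-1}$ are the same for $\bar r$ and $r_L$.

For $\bar r$ we have $x^{\rm r}_k=\xi_0+k\xi_1$. For $r_L$, Corollary 1 gives $x_k^{\rm r}=\xi_0+(1-s)k\xi_1+O(\varepsilon\sqrt k)$. The state $x_k$ is at distance at least $s|\xi_1|k/2$ from one of the points $\xi_0+k\xi_1$ and $\xi_0+(1-s)k\xi_1$. This proves i), which contradicts (3) as $k\to\infty$.

The excess cost is at least $\sum_{n<k}\|z_n\|^2$ for $\bar r$. By (6), it is at least $\frac12\sum_{n<k}\|z_n+s\zeta\|^2-C\varepsilon^2$ for $r_L$. Since $\|z\|^2+\|z+s\zeta\|^2\ge s^2\bar w/2$, claim ii) follows. ∎

Claim ii) shows that the loss also appears in the flexible cost itself, which does not compare clocks.

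**Remark 1.** Suppose that constraints $h(x,u)\le0$ are imposed and hold in a tube of fixed radius around the ramp. For small $\varepsilon$, the minimizers above lie in this tube, so Theorem 1 is unchanged.

**Remark 2.** Theorem 1 concerns the distance to $y^{\rm r}$. It does not exclude a bound on the distance to $r(\tau_k)$, and it does not affect the fixed-clock results of [1]. Path-following schemes that penalize the path parameter itself are not covered.

## IV. The Optimal Drift Rate

Since linear drift is unavoidable, we now ask for its best rate. Consider the planar servo $x_{k+1}=u_k\in\mathbb R^2$ with
$$P=\mathrm{diag}(1,2),\qquad W=\mathrm{blockdiag}(P,P),\qquad w=\tfrac12,$$
so that $P$ is the LQR terminal weight. The reference is a straight line with a lateral defect,
$$r^x(\tau)=(\tau,0),\qquad r^u(\tau)=(\tau+1,\ g(\tau)),$$
where $g$ belongs to
$$\mathcal G_\varepsilon=\{g\in C^2(\mathbb R):\ |g|\le\varepsilon,\ |(g^2)''|\le2\kappa^2\},\qquad \kappa:=\pi\varepsilon .$$
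This class contains all sinusoids of amplitude at most $\varepsilon$ up to the Nyquist frequency.

For a given clock sequence, minimizing (2) over the inputs gives
$$x_{n+1}=u_n=\tfrac12\big(\tau_n+1+\tau_{n+1},\ g(\tau_n)\big), \tag{9}$$
and the cost becomes
$$J_M=\sum_{n<M}\big[(\tau_{n+1}-\tau_n-1)^2+U(\tau_n)\big],\qquad U:=g^2. \tag{10}$$
With a fixed clock, (9) shows that one step of preview reproduces the optimal trajectory exactly.

In this section, $\varepsilon$ is small enough, $c,C$ are absolute constants, and $o(1)$ refers to $\varepsilon\to0$, uniformly in all other variables. We set
$$\varrho:=\frac{\pi\varepsilon}{\log(1/\varepsilon)} .$$

**Theorem 2.** *For the planar servo and the class $\mathcal G_\varepsilon$, the following hold.*

*i) For every controller with finite preview and every $k$, there is a $g$ whose optimal feasible references all satisfy*
$$|x_k-x_k^{\rm r}|\ge(\tfrac12-o(1))\varrho k-C\varepsilon^{-2}.$$

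*ii) There is a controller with finite preview such that, for all $g$, all optimal feasible references and all $k$,*
$$|x_k-x_k^{\rm r}|\le(\tfrac12+o(1))\varrho k+C .$$

*iii) For every controller with finite preview and every $k\ge k_0(\varepsilon)$, there is a $g$ such that the peak lateral excursion $\max_{n\le k}|x_{2,n}|$ differs from that of each optimal feasible reference by at least $(\frac14-o(1))\varepsilon$.*

Optimal lateral excursions never exceed $\varepsilon/2$. Claim iii) thus says that the shape of the optimal trajectory cannot be inferred from any finite preview either.

### A. Properties of Minimizers

A *path* is a finite clock sequence, with cost given by (10). An *optimal piece* is a segment of a minimizer of (10), for any initial point and horizon, or of a limit of such minimizers.

**Lemma 2.** *Let $g\in\mathcal G_\varepsilon$, and consider an optimal piece with $m$ steps and cost $F$.*

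*a) At its interior points, $v_n-v_{n-1}=U'(\tau_n)/2$.*

*b) If a path with the same endpoints has $m'$ steps and cost $F'$, then $F\le F'+\varepsilon^2\max\{m-m',0\}$.*

*c) All its steps satisfy $|v_n|\le11\varepsilon$.*

*Proof.* By continuity, it suffices to treat minimizers. Stationarity gives a), and also $v_{M-1}=0$.

For b), substitute the other path and restore the horizon. If $m'\ge m$, drop the last $m'-m$ steps, whose costs are nonnegative. Otherwise, append $m-m'$ steps with $v=0$, each of cost at most $\varepsilon^2$.

For c), Taylor's formula on a unit interval gives $|U'|\le\varepsilon^2+\kappa^2$, so $|v_n-v_{n-1}|\le6\varepsilon^2$. Suppose that c) fails. Since $v_{M-1}=0$, some $n$ has $10\varepsilon\le|v_n|\le11\varepsilon$. The $m=\lceil1/\varepsilon\rceil$ steps starting at $n$ then lie within the horizon and satisfy $4\varepsilon\le|v|\le17\varepsilon$. They cost at least $16\varepsilon$ and cover a distance within $18$ of $m$.

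Let $m'$ be the integer nearest to this distance. Covering it in $m'$ equal steps costs at most $1/(4m')+m'\varepsilon^2\le2\varepsilon$. Then b) gives $16\varepsilon\le2\varepsilon+19\varepsilon^2$, a contradiction. ∎

In particular, optimal feasible references exist for all $g\in\mathcal G_\varepsilon$, and they satisfy $\delta\le C\varepsilon$.

### B. Lower Bound

Set $a=2\varepsilon/\pi$ and $p=1+a$. For $E\in\{0,\varepsilon^2\}$, define
$$g_E(\tau)=(1-\tilde\chi)\,\varepsilon\sin(\pi\tau/p)+\tilde\chi\sqrt E,\qquad \tilde\chi=\chi\big((\tau-L)/L_1\big).$$
Clearly $|g_E|\le\varepsilon$. The terms of $(g_E^2)''/2$ without derivatives of $\tilde\chi$ are bounded in absolute value by
$$(\kappa/p)^2\big[(1-\tilde\chi)^2+\tilde\chi(1-\tilde\chi)\big]\le(\kappa/p)^2<\kappa^2.$$
The other terms tend to zero uniformly as $L_1\to\infty$. We fix $L_1$ so large that $g_E\in\mathcal G_\varepsilon$.

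Before $L$, the clock can lock onto the zeros of the sinusoid at cost $a^2$ per step. It can also *slip*, falling back by one zero and spending one extra step. We chose $a$ so that a slip adds about $a^2$ to the cost. As $0<a^2<\varepsilon^2$, the remote value $E$ decides whether slipping pays.

**Lemma 3.** *For an optimal feasible reference of $g_E$, put $\varphi_n=\tau^{\rm r}_n/p-n$.*

*a) If $E=0$, then for fixed $\varepsilon$ and $k$ we have $\max_{n\le k}|\varphi_n|\to0$ as $L\to\infty$, uniformly over the optimal feasible references.*

*b) If $E=\varepsilon^2$ and $k\le L/2$, then $\varphi_k\le-(1-o(1))\varrho k+C\varepsilon^{-2}$.*

*Proof.* By Lemma 2, a minimizer enters the half-line on which $U\equiv E$ within a number of steps bounded independently of $M$. It then proceeds with $v=0$. For large $M$, final steps can therefore be added or removed at cost exactly $E$ each.

Let $1\le k\le L/2$, so that $\tau_k^{\rm r}\le L$, and let $F_k$ be the cost of the first $k$ steps. Substituting as in Lemma 2b) and passing to the limit gives
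$$F_k-Ek\le F'-Em' \tag{11}$$
for every path from $0$ to $\tau_k^{\rm r}$ with $m'$ steps and cost $F'$.

Write $d_n=\varphi_{n+1}-\varphi_n$ and $\beta_n=\mathrm{dist}(\varphi_n,\mathbb Z)$. Then $v_n=a+pd_n$ and $|d_n|\le C\varepsilon$, and
$$F_k=ka^2+2ap\varphi_k+T_k-\tfrac{\varepsilon^2}2\sin^2\pi\varphi_k, \tag{12}$$
where
$$T_k=\sum_{n<k}\Big[p^2d_n^2+\tfrac{\varepsilon^2}{2}\big(\sin^2\pi\varphi_n+\sin^2\pi\varphi_{n+1}\big)\Big].$$

Let $G(\varphi)=\int_0^\varphi|\sin\pi t|\,dt$. The inequality $2XY\le X^2+Y^2$ and the $O(d_n^2)$ error of the trapezoidal rule give
$$2p\varepsilon|G(\varphi_{n+1})-G(\varphi_n)|\le p^2d_n^2+\varepsilon^2\!\int_0^1\!\sin^2\pi(\varphi_n+td_n)\,dt\le(1+C\varepsilon^2)(T_{n+1}-T_n).$$
We sum over $n$ and use $|G(\varphi)-2\varphi/\pi|\le\mathrm{dist}(\varphi,\mathbb Z)$ to obtain
$$2ap|\varphi_k|\le(1+C\varepsilon^2)T_k+C\varepsilon\beta_k. \tag{13}$$

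Let $k'$ be the integer nearest to $k+\varphi_k$. The *locked path* $0,p,\dots,(k'-1)p,\tau_k^{\rm r}$ costs at most $k'a^2+C\beta_k$.

*Proof of a).* Inserting the locked path in (11) and using (12) yields
$$T_k\le\Big(1-\frac a{2p}\Big)2ap|\varphi_k|+C\beta_k .$$
By (13), the right side is at most $(1-\varepsilon/4)T_k+C\beta_k$. Hence $\varepsilon T_k\le C\beta_k$ for all $k\le L/2$.

Since $T_k\ge2\varepsilon^2\sum_{n\le k}\beta_n^2$, we get $\sum_{n\le L/2}\beta_n^2\le C\varepsilon^{-3}$. For fixed $k$, monotonicity of $T_n$ then gives
$$T_k\le\frac C\varepsilon\min_{k\le n\le L/2}\beta_n\longrightarrow0\qquad(L\to\infty).$$
The claim follows from $\varphi_n^2\le kT_k$ for $n\le k$.

*Proof of b).* We first construct a short slip. The function $f(t)=\frac2\pi\arctan e^{\kappa t/p}$ solves $pf'=\varepsilon\sin\pi f$. Put
$$\Lambda=\log(1/\varepsilon),\qquad m=\Big\lceil\frac{p(\Lambda+2\log\Lambda)}{2\kappa}\Big\rceil,\qquad \eta=f(-m)=1-f(m).$$
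Then $\eta^2\le\varepsilon/\Lambda^2$ and $2m=(1+o(1))/\varrho$.

The function $\tilde f=(f-\eta)/(1-2\eta)$ increases from $0$ to $1$ on $[-m,m]$, and $|p\tilde f'-\varepsilon\sin\pi\tilde f|\le C\varepsilon\eta$. Completing the square gives
$$\int_{-m}^m\big(p^2\tilde f'^2+\varepsilon^2\sin^2\pi\tilde f\big)dt=2ap+\int_{-m}^m\big(p\tilde f'-\varepsilon\sin\pi\tilde f\big)^2dt\le2ap+C\varepsilon^2/\Lambda .$$

Now sample $\tilde f$ at the integers. By Jensen's inequality, the sum of the squared increments is at most $\int\tilde f'^2$. The function $\varepsilon^2\sin^2\pi\tilde f$ has second derivative $O(\varepsilon^4)$, so its total trapezoidal error is $O(\varepsilon^4m)=o(\varepsilon^2)$. By the identity (12), the increasing path
$$p\big(n-\tilde f(n-m)\big),\qquad 0\le n\le2m,$$
therefore costs at most $2ma^2+o(\varepsilon^2)$. It goes from $0$ to $(2m-1)p$ in $2m$ steps.

In the locked path, replace $j=\lfloor(k'-1)/(2m-1)\rfloor$ groups of $2m-1$ steps by translates of this slip. The new path has $k'+j$ steps and costs at most $(k'+j)a^2+o(\varepsilon^2)j+C$.

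On the other hand, (12), (13) and $|\varphi_k|\le C\varepsilon k$ give $F_k\ge ka^2-C\varepsilon^4k-C$. Thus (11) yields
$$(\varepsilon^2-a^2)(k'+j-k)\le o(\varepsilon^2)j+C\varepsilon^4k+C .$$
Here $\varepsilon^2-a^2\ge\varepsilon^2/2$ and $k'-k\ge\varphi_k-\frac12$. Since $j\ge(1-o(1))\varrho k-2$ and $\varepsilon^2=o(\varrho)$, the claim follows. ∎

*Proof of Theorem 2, i) and iii).* Apply Definition 2 to the sinusoid $\varepsilon\sin(\pi\tau/p)\in\mathcal G_\varepsilon$. For large $L$, the controller produces the same states $x_0,\dots,x_k$ for $g_0$ and $g_{\varepsilon^2}$.

By Lemma 3 and (9), for large $L$ the first coordinate of $x_k^{\rm r}$ is at least $pk-1$ for $g_0$. For $g_{\varepsilon^2}$, it is at most $pk-(1-o(1))\varrho k+C\varepsilon^{-2}$. The controller misses one of the two by at least half the gap, which proves i).

By (9), $|x^{\rm r}_{2,n+1}|=\frac\varepsilon2|\sin\pi\varphi_n|$. For $g_0$, the peak up to time $k$ tends to zero as $L\to\infty$. For $g_{\varepsilon^2}$ and $k\ge k_0(\varepsilon)$, we have $\varphi_{k-1}\le-\frac12$. Some $\varphi_n$ with $n<k$ is then within $C\varepsilon$ of $-\frac12$, so the peak is $(\frac12-o(1))\varepsilon$. This proves iii). ∎

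### C. Upper Bound

We next show that, to leading order, no change in the remote future can have a larger effect.

**Lemma 4.** *Let $\tau_0,\dots,\tau_k$ and $\sigma_0,\dots,\sigma_k$ be optimal pieces for two functions in $\mathcal G_\varepsilon$ that agree on an interval containing both pieces. If $|\tau_0-\sigma_0|\le1$, then*
$$|\tau_k-\sigma_k|\le(1+o(1))\varrho k+C .$$

*Proof.* We may assume $k\ge3$ and $\tau_k>\sigma_k$. Let $\sigma(t)$ be the piecewise linear interpolation of $\sigma$. For those $n$ with $\tau_n\in[\sigma_0,\sigma_k]$, define the lead $\psi_n$ by $\tau_n=\sigma(n+\psi_n)$.

By Lemma 2c), the lead starts below $2$ and changes by at most $C\varepsilon$ per step. At the last such index $\bar n$, we have $\bar n+\psi_{\bar n}\ge k-2$. With $I=\lfloor\psi_{\bar n}\rfloor$, this gives
$$\tau_k-\sigma_k\le(1+11\varepsilon)(k-\bar n)\le(1+11\varepsilon)(I+3). \tag{14}$$
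It remains to bound $I$.

For $2\le j\le I$, let $n_j$ be the first index with $\psi_n\ge j$, and put $\Delta^j_n=\tau_n-\sigma_{n+j}$. Then
$$\Delta^j_{n_j-1}<0\le\Delta^j_{n_j},\qquad n_{j+1}-n_j\ge m+2,\quad m:=\lfloor c/\varepsilon\rfloor .$$
Let $q_j=\Delta^j_{n_j}-\Delta^j_{n_j-1}$ be the slope of this crossing.

*Step 1: the slopes are small.* Let $3\le j\le I-1$. Swap the blocks
$$(\tau_{n_j},\dots,\tau_{n_{j+1}-1})\quad\text{and}\quad(\sigma_{n_j+j},\dots,\sigma_{n_{j+1}+j})$$
between the two pieces. By (10), the sum of the two costs changes by
$$2\Delta^j_{n_j-1}\Delta^j_{n_j}+2\Delta^{j+1}_{n_{j+1}-1}\Delta^{j+1}_{n_{j+1}}\le0 .$$
The modified $\sigma$ has one step fewer, so its cost drops by at most $\varepsilon^2$, by Lemma 2b). Hence the modified $\tau$, which we call $\hat\tau$, costs at most $\varepsilon^2$ more than $\tau$.

The path $\hat\tau$ has one step more than $\tau$. By Lemma 2b) again, every path with its length and endpoints costs at least as much as $\tau$. So moving interior points of $\hat\tau$ can save at most $\varepsilon^2$.

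Move the two junction points $\tau_{n_j-1}$ and $\sigma_{n_j+j}$ of $\hat\tau$ by $t$, and let the displacement decrease linearly to zero over $m$ steps on each side. By Lemma 2a), the partial derivatives of the cost at these two points are $2\Delta^j_{n_j}$ and $-2\Delta^j_{n_j-1}$. They vanish at the other displaced points. Since $U''\le2\kappa^2$, the cost changes by at most
$$2q_jt+(2/m+2\kappa^2m)t^2\le2q_jt+C\varepsilon t^2 .$$
This must be at least $-\varepsilon^2$. Taking $t=-\sqrt\varepsilon$ gives $q_j\le C\varepsilon^{3/2}$.

*Step 2: the crossings are far apart.* By Lemma 2a), each sequence $\Delta=\Delta^j$ satisfies
$$|\Delta_{n+1}-2\Delta_n+\Delta_{n-1}|\le\kappa^2|\Delta_n|.$$
Hence $\kappa|\Delta_n|+|\Delta_n-\Delta_{n-1}|$ grows by a factor of at most $1+\kappa+\kappa^2$ per step. The corresponding bound holds in reverse time.

Let $3\le j\le I-2$, and let $n$ be a middle index between $n_j$ and $n_{j+1}$. Propagating from the two crossings and using Step 1, we obtain
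$$\tfrac12\le\sigma_{n+j+1}-\sigma_{n+j}=\Delta_n^j-\Delta_n^{j+1}\le C\sqrt\varepsilon\;e^{(\kappa+\kappa^2)(n_{j+1}-n_j)/2}.$$
Therefore
$$n_{j+1}-n_j\ge\frac{\log(1/\varepsilon)-C}{\kappa+\kappa^2}=\frac{1-o(1)}{\varrho}.$$
It follows that $I\le(1+o(1))\varrho k+4$, and (14) completes the proof. ∎

*Proof of Theorem 2, ii).* Consider all functions in $\mathcal G_\varepsilon$ that agree with $g$ on $[0,2k]$, and all their optimal feasible references. By Lemma 2c), their first $k$ steps stay in $[0,2k]$. By Lemma 4, their values $\tau_k^{\rm r}$ span an interval of length at most $(1+o(1))\varrho k+C$.

Let the controller choose $\tau_k$ as the midpoint of this interval and apply (9). Its inputs at time $k$ use $g$ only on $[0,2k+2]$. Its clock error is at most half the length of the interval, and (9) transfers this bound to the state. ∎

This controller uses a growing preview. A multi-step scheme, as in [8], comes within an asymptotic factor of two with a fixed horizon $N\gg1/\varrho$.

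**Corollary 2.** *For the planar servo, solve the practical MPC problem without terminal constraint every $N$ steps, and apply the whole plan. Then, for all $g\in\mathcal G_\varepsilon$ and all optimal feasible references,*
$$\limsup_{k\to\infty}|x_k-x_k^{\rm r}|/k\le(1+o(1))\varrho+C/N .$$

*Proof.* Let $m_i$ be the index for which $\tau^{\rm r}_{m_i}$ is nearest to $\tau_{iN}$. Apply Lemma 4 to the $i$th plan and to the piece of $\tau^{\rm r}$ starting at $m_i$. Together with Lemma 2c), this gives $|m_{i+1}-m_i-N|\le(1+o(1))\varrho N+C$. Summing over $i$ and using (9) proves the claim. ∎

## V. Example

After feedback linearization, the robot of [1, Sec. IV] consists of two double integrators, with $Q=\mathrm{diag}(10,10,1,1)$ and $R=I$. We add the flexible clock (1). Let the ramp turn the first joint at $1$ rad/s and hold the second at rest. The speed and torque limits then hold with a uniform margin, so Remark 1 applies.

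Beyond $\tau=L$, add a small offset $\alpha$ to the reference acceleration of the second joint. In steady state this offset must be cancelled, which gives $E=\alpha^2$. Running the clock with $v=1$ causes a velocity error of $1$ rad/s, which gives $\bar w=w+1$.

By (5) and (8), the optimal feasible reference turns the first joint at the mean speed
$$\sqrt{1-\frac{\alpha^2}{w+1}}+O\Big(\frac{\alpha}{\sqrt k}\Big)\ \ \text{rad/s}$$
over its first $k\le L/2$ steps. The practical MPC, with any terminal set containing the reference, has a plan of zero cost as long as $k+N\le L$, and so it runs at exactly $1$ rad/s. For every horizon $N$, the angle between the two trajectories becomes arbitrarily large as $L$ increases.

## VI. Conclusions

Under Assumption 1, ISS about the optimal feasible reference does not extend from a fixed clock to flexible timing. The obstruction is a lack of information, so neither terminal conditions based on a finite preview nor longer horizons remove it. For the planar servo and the class $\mathcal G_\varepsilon$, the best worst-case drift is $(1+o(1))\,\pi\varepsilon/(2\log(1/\varepsilon))$ per step. The exact rate for general systems remains open, as does the question of whether MPC that replans at every step attains the optimal order.
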